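\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent \textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{Choice with Minimal Compromise: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the minimal compromise model, a weak order shortlists its best alternatives in a menu and, when there are several, a linear order vetoes the one it ranks last. V\'{a}zquez Corte (2020) characterizes this behavior on a finite set of alternatives by five conditions. I give a short, self-contained proof of his theorem. Both preferences are built by successive elimination, so they are orders by construction, and the choice from each menu is then computed directly. The construction uses only three of the five conditions. The other two are therefore redundant, and examples show that the remaining three are independent.

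\medskip
\noindent \textbf{J.E.L. codes:} D01.
\end{abstract}

\section{Introduction}

A decision maker who consults two preferences need not behave as if she maximized a single one. An observer who sees only her choices would like to know whether they are consistent with a given way of combining the two. A characterization theorem answers this question, and its proof shows how to construct suitable preferences from the data.

V\'{a}zquez Corte (2020) proves such a theorem for \emph{minimal compromise}. In this procedure the first preference draws up a shortlist, and the second strikes out its least preferred shortlisted alternative, unless that is the only one. The model belongs to the literature on two-stage choice that follows Manzini and Mariotti (2007). His Theorem 1 states that a choice correspondence on a finite set arises in this way exactly when it satisfies five conditions.

In this note I give a simpler proof of that theorem. Call an alternative \emph{pivotal} in a menu if deleting it changes the choice. I take the pivotal members of the grand set as the top indifference class, the pivotal members of what remains as the next class, and so on. One condition shows that the choice from any menu equals the choice from its shortlist. Inside each class I then apply the choice correspondence repeatedly. A second condition says that alternatives drop out one at a time, which ranks them. A third shows that this ranking determines the veto in every shortlist.

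The only earlier proof I know is the original one. It defines two revealed preference relations and proves each complete and transitive, with a separate lemma to exclude binary cycles. It then establishes two inclusions between observed and predicted choice. One requires locating a menu at which an alternative enters the choice set. The other requires merging auxiliary menus and examining the possible choices from a triple. The present argument needs no transitivity proofs and no analysis of triples, and it never invokes Conditions 3 and 4 to obtain the representation. It thus proves a stronger statement.

The model, the conditions and the use of pivotal alternatives are due to V\'{a}zquez Corte (2020). My verification that the conditions are necessary is a condensed form of his, organized around one formula. Several other ingredients are familiar. Condition 1 is the axiom $\beta^{+}$ of Bordes (1976). Inference from deletions that change choice is central to Masatlioglu, Nakajima and Ozbay (2012). Ranking a set by removing successive layers is a textbook device for constructing utility functions (see Rubinstein, 2012). The proof does not rely on any result from these works.

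\section{Interpretation}

Think of a hiring committee that forwards its best applicants to a dean. If it forwards several, the dean removes the one she likes least. We see who applied and who survived, and we want to reconstruct both rankings.

An applicant whom the committee passed over can withdraw without consequence. So anyone whose withdrawal matters must have been forwarded, and this is how we learn about the committee. Next, take a group of applicants whom the committee regards as equals. Submit the group, resubmit the survivors, and continue. The dean removes one applicant in each round, and so reads out her ranking from the bottom up. These two experiments are the two steps of the construction below.

\section{Model}

Throughout, $X$ is a nonempty finite set, and its nonempty subsets are called \emph{menus}. A \emph{choice correspondence} $c$ assigns to every menu $A$ a nonempty set $c(A)\subseteq A$. By convention, $c(\varnothing)=\varnothing$. Two sets \emph{meet} if their intersection is nonempty.

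A binary relation on $X$ is a \emph{weak order} if it is complete and transitive, and a \emph{linear order} if it is also antisymmetric. For a linear order $L$, write $\min(A,L)$ for the $L$-worst member of the menu $A$. For a weak order $R$, the \emph{shortlist} of $A$ is
\[
M(A)=\{x\in A: xRy \text{ for all } y\in A\}.
\]
The members of $M(B)$ are indifferent to one another and strictly better than the rest of $B$. Hence
\begin{equation}\label{eq:restrict}
M(A)=A\cap M(B)\quad\text{whenever $A\subseteq B$ and $A$ meets $M(B)$.}
\end{equation}

\begin{definition}\upshape
A weak order $R$ and a linear order $L$ form a \emph{minimal compromise representation} of $c$ if, for every menu $A$,
\[
c(A)=
\begin{cases}
M(A) & \text{if } |M(A)|=1,\\
M(A)\setminus\{\min(M(A),L)\} & \text{if } |M(A)|\geq 2.
\end{cases}
\]
In the second case, $\min(M(A),L)$ is said to be \emph{vetoed} in $A$.
\end{definition}

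\section{Revelation of Preferences}

For any choice correspondence $c$, denote the set of pivotal members of a menu $A$ by
\[
r(A)=\{x\in A: c(A\setminus\{x\})\neq c(A)\}.
\]
This is the map $r^{c}$ of V\'{a}zquez Corte (2020). Every chosen alternative is pivotal, so $r(A)$ is never empty. As he observes, under a minimal compromise representation the vetoed alternative can be pivotal too, though not in a shortlist of two. The following formula records this.

\begin{lemma}\label{lem:r}
If $R$ and $L$ form a minimal compromise representation of $c$, then
\[
r(A)=
\begin{cases}
c(A) & \text{if } |M(A)|\leq 2,\\
M(A) & \text{if } |M(A)|\geq 3.
\end{cases}
\]
In particular, $r(A)$ is contained in $M(A)$ and depends only on $M(A)$.
\end{lemma}

\begin{proof}
Chosen alternatives are pivotal. By (\ref{eq:restrict}), deleting an alternative outside $M(A)$ changes neither the shortlist nor the choice. Deleting the vetoed alternative, if there is one, leaves $c(A)$ as the new shortlist. This shortlist is chosen in full exactly when it is a singleton, that is, when $|M(A)|=2$.
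\end{proof}

\bigskip
The lemma suggests treating $r(X)$ as the top indifference class. This splits a top class of two alternatives, but no harm results, since a tie between two alternatives that is broken by a veto looks just like a strict preference.

\section{Characterization}

Here are the five conditions, with their original numbering. They are imposed on all menus $A,B$ and all alternatives $x,y$.

\bigskip
\noindent\textbf{Condition 1.} If $A\subseteq B$ and $A$ meets $c(B)$, then $c(A)\subseteq c(B)$.

\medskip
\noindent\textbf{Condition 2.} If $A\subseteq B$ and $A$ meets $r(B)$, then $r(A)\subseteq r(B)$.

\medskip
\noindent\textbf{Condition 3.} If $|A|\geq 2$, then $c(A)\neq A$.

\medskip
\noindent\textbf{Condition 4.} If $x\in A\setminus c(A)$ is chosen from $A\cup\{y\}$, then $y$ is not chosen from $A\cup\{y\}$.

\medskip
\noindent\textbf{Condition 5.} If $B\subseteq r(A)$ and $|B|\geq 2$, then $|c(B)|=|B|-1$.

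\bigskip
The original states Conditions 1 and 2 element by element: for $f=c$ and $f=r$ respectively, $x,y\in A\subset B$, $x\in f(A)$ and $y\in f(B)$ imply $x\in f(B)$. The versions above say the same thing, with $y$ a point at which $A$ meets $f(B)$.

The next example, which is not needed for the proof, shows that none of Conditions 1, 2 and 5 follows from the other two.

\begin{example}\upshape
(a) On $X=\{1,2,3\}$, let $c(X)=\{1,2\}$ and choose the largest number from every other menu. Then $r(X)=X$, and $r=c$ elsewhere. Conditions 2 and 5 hold. Condition 1 fails for $A=\{1,3\}$ and $B=X$.

(b) On $X=\{1,2,3,4\}$, choose $\{1,2\}$ from every menu that strictly contains $\{1,2\}$, and the smallest number from every other menu. Then $r(A)=A$ for $A=\{1,2,3\}$ and $A=\{1,2,4\}$, and $r=c$ elsewhere. Conditions 1 and 5 hold. Condition 2 fails for $A=\{1,2,3\}$ and $B=X$.

(c) On $X=\{1,2\}$, let $c(A)=A$ for every menu, so that $r=c$. Conditions 1 and 2 hold. Condition 5 fails for $A=B=X$. $\blacktriangle$
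\end{example}

In the main result, the equivalence of (i) and (ii) is Theorem 1 of V\'{a}zquez Corte (2020).

\begin{theorem}
For a choice correspondence $c$ on a finite set $X$, the following are equivalent:
\begin{enumerate}
\item[(i)] $c$ has a minimal compromise representation;
\item[(ii)] $c$ satisfies Conditions 1--5;
\item[(iii)] $c$ satisfies Conditions 1, 2 and 5.
\end{enumerate}
\end{theorem}

\begin{proof}
Since (ii) contains (iii), two implications need proof.

\medskip
\noindent\textbf{(i) implies (ii).} Let $R$ and $L$ represent $c$.

\emph{Conditions 1 and 2.} Let $f$ be $c$ or $r$, and suppose $A\subseteq B$ and $y\in A\cap f(B)$. Since $f(B)\subseteq M(B)$, (\ref{eq:restrict}) gives $y\in M(A)\subseteq M(B)$. If $M(A)=\{y\}$, then $f(A)=\{y\}\subseteq f(B)$. So let $|M(A)|\geq 2$. Then $c(A)\subseteq c(B)$, because a member of $M(A)$ that is not $L$-worst there is not $L$-worst in $M(B)$. Also $r(A)\subseteq r(B)$ by Lemma \ref{lem:r}, because either $M(A)=M(B)$ or $|M(B)|\geq 3$.

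\emph{Conditions 3 and 5.} A nonsingleton menu that is its own shortlist loses exactly one member. This gives Condition 3, as $c(A)=A$ forces $M(A)=A$. It gives Condition 5, as $B\subseteq r(A)\subseteq M(A)$ forces $M(B)=B$.

\emph{Condition 4.} Let $x\in A\setminus c(A)$ be chosen from $B=A\cup\{y\}$. By (\ref{eq:restrict}), $x\in M(A)=A\cap M(B)$, so $x$ is vetoed in $A$ and $|M(B)|\geq 2$. If the alternative vetoed in $B$ belonged to $A$, it would be $L$-worst in $M(A)$ and so equal $x$. As $x\in c(B)$, it must be $y$ instead.

\medskip
\noindent\textbf{(iii) implies (i).} Let $c$ satisfy Conditions 1, 2 and 5.

\emph{Step 1: the weak order.} Starting from $X_{1}=X$, put
\[
T_{i}=r(X_{i}),\qquad X_{i+1}=X_{i}\setminus T_{i},
\]
until nothing is left. The sets $T_{i}$ are nonempty and partition $X$. Let $R$ be the weak order whose indifference classes, from best to worst, are $T_{1},T_{2},\ldots$

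Take any menu $A$, and let $T_{i}$ be the first class that it meets. Then $A\subseteq X_{i}$, and the shortlist of $A$ is $S=A\cap T_{i}$. Every $D$ with $S\subseteq D\subseteq A$ is a subset of $X_{i}$ that meets $r(X_{i})=T_{i}$, so Condition 2 gives $r(D)\subseteq T_{i}$. The members of $A\setminus S$ lie outside $T_{i}$, and can therefore be deleted one after another without changing the choice. Thus
\begin{equation}\label{eq:reduce}
c(A)=c(S).
\end{equation}

\emph{Step 2: the linear order.} By Condition 5, $c$ drops exactly one member from each nonsingleton subset of a class $T$. So the sequence
\[
T,\quad c(T),\quad c(c(T)),\quad\ldots
\]
loses one alternative at a time until a single one survives. Rank the members of $T$ in the order in which they are dropped, with the first at the bottom and the survivor at the top. Do this in every class, and concatenate the rankings into a linear order $L$ on $X$.

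Return to $A$ and its shortlist $S\subseteq T_{i}$. If $|S|=1$, then $c(S)=S$. Otherwise $z=\min(S,L)$ is not the survivor in $T_{i}$, so it is dropped from some term $B$ of the sequence for $T_{i}$. By the definition of $L$,
\[
S\subseteq B=\{x\in T_{i}:xLz\}\qquad\text{and}\qquad c(B)=B\setminus\{z\}.
\]
As $|S|\geq 2$, the menu $S$ meets $c(B)$, so Condition 1 gives $z\notin c(S)$. Since $c$ drops only one member of $S$, we have $c(S)=S\setminus\{z\}$. Together with (\ref{eq:reduce}), this says that $R$ and $L$ represent $c$.
\end{proof}

\section{Conclusion}

On a finite set, a minimal compromise representation can be constructed, whenever one exists, by two rounds of elimination. Removing pivotal alternatives produces the weak order, and iterating the choice correspondence within its classes produces the linear order. Each of the three conditions used has a single task. Condition 2 makes alternatives outside the shortlist irrelevant. Condition 5 ensures that exactly one member of a nonsingleton shortlist is vetoed. Condition 1 makes the vetoes agree with one ranking. Conditions 3 and 4 are consequences of these three.

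V\'{a}zquez Corte (2020) also proposes letting the second preference be a weak order, so that several alternatives may be vetoed at once. I do not treat that model here. Step 1 uses only Condition 2, however, and so applies to any variant in which that condition holds.

\end{document}
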